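# The Memory Cost of Deterministic Dimensionality Reduction

Claude

*Autonomous unpublished manuscript*

## Abstract

Dadush, Guzmán and Olver (SODA 2018) compute a sparse Johnson-Lindenstrauss matrix for $n\ge d$ given vectors in $\mathbb R^d$ deterministically, reading the data one coordinate at a time. We determine how much memory such an algorithm needs. For polynomially bounded integer inputs and error $\varepsilon\le 1/4$ with $\varepsilon^{-2}\ln n\le d^{1/100}$, the optimal memory for $p$ passes over the coordinates, $2\le p\le\varepsilon^{-2}\ln n$, is
$$\Theta\big(n\,\varepsilon^{-2}\ln n\,\ln d\,/\,p\big)\ \text{ bits}.$$
The lower bound allows dense real matrices with $\sqrt d$ rows, unlimited time, and zero-error randomization. A variant of their algorithm attains it.

We also consider data that arrives one vector at a time, with the output determined by the final memory state. Here a deterministic one-pass algorithm reaching dimension $m\le d/\ln^6 d$ needs $\Omega(nd/(m^2\ln^9 d))$ bits. For polylogarithmic $m$, this is the size of the entire input up to logarithmic factors. For constant error and polylogarithmic dimension, a non-uniform deterministic algorithm with polylogarithmic memory needs $\Theta(\ln n/\ln\ln n)$ passes.

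## 1 Introduction

Call a matrix $\Pi\in\mathbb R^{m\times d}$ *$\varepsilon$-good* for a collection $V$ of vectors in $\mathbb R^d$ if
$$(1-\varepsilon)\|v\|^2\le\|\Pi v\|^2\le(1+\varepsilon)\|v\|^2\qquad\forall v\in V.$$
The Johnson-Lindenstrauss (J-L) Lemma [13] says that a random matrix with few rows is likely to be good. Kane and Nelson showed that the matrix can also be sparse.

**Lemma 1.1** ([14]). *For $\varepsilon,\delta\in(0,1/2)$ there is a random matrix with $m=O(\varepsilon^{-2}\ln(1/\delta))$ rows and $s=O(\varepsilon^{-1}\ln(1/\delta))$ nonzero entries per column, each equal to $\pm1/\sqrt s$, that is $\varepsilon$-good for any fixed vector with probability at least $1-\delta$.*

A deterministic algorithm has to examine $V$ before it chooses $\Pi$. Engebretsen, Indyk and O'Donnell [10] and Bhargava and Kosaraju [5] gave efficient algorithms of this kind. Dadush, Guzmán and Olver [8] reached the dimension and sparsity of Lemma 1.1 for $n\ge d$ vectors. Their running time is that of applying $\Pi$ to $V$, provided that $\mathrm{NNZ}(V)$, the number of nonzero input entries, is $\Omega(d^2)$.

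In this regime derandomization costs nothing in dimension, sparsity or time. It does use memory. The algorithm of [8] accesses the data by coordinate, and maintains the partial inner product of each input vector with each row of $\Pi$, to logarithmic precision. The randomized construction stores nothing about the data. We ask how much of this difference can be removed.

**Lower bounds for embeddings and sketches.** The optimal dimension is known from the work of Larsen and Nelson [15], Alon and Klartag [1] and Jain [12]. Nelson and Nguyễn [17] proved a nearly optimal lower bound on sparsity. These results concern the existence of an embedding, and do not address the cost of finding one. The number of bits needed to represent all distances approximately is also understood [1, 11]. Those bounds do not apply here, since $\Pi$ need not reveal any distance.

**Deterministic streaming.** Deterministic estimation of frequency moments requires large memory [2, 7]. Closer to our problem are search problems in which a random answer is almost always correct, such as finding an item missing from a stream [20, 6, 19] or coloring a graph [4]. A good matrix for the vectors $e_i$ and $e_i-e_j$, with $ij$ ranging over the edges of a graph, gives a coloring with $2^{O(m)}$ colors. Thus the theorem of Assadi, Chen and Khanna [4] implies a one-pass lower bound for our problem. Stoeckl's deterministic lower bound [19] essentially gives the case $p=1$ of Theorem 1.5(i) below. Both routes yield at most about $n$ bits, up to logarithms, whereas a dense input has $nd$ entries.

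**Contributions and techniques.** An input is a list of $n$ vectors with integer entries in $[-d^2,d^2]$. In *coordinate order*, a pass presents the first coordinate of every vector, then the second, and so on. Entries of $\Pi$ may be written out at any time and need not be remembered. In *vector order*, a pass presents one vector after another, and the final memory state determines $\Pi$. Section 2 gives the details.

Our main result concerns coordinate order.

**Theorem 1.2.** *Fix $\alpha\in(0,1/2]$. Let $d$ be sufficiently large, $n\ge d$, $\varepsilon\in(0,1/4]$ and $\varepsilon^{-2}\ln n\le d^{\alpha/50}$. Suppose that a deterministic or zero-error algorithm makes $p$ passes in coordinate order, uses $S$ bits, and finds an $\varepsilon$-good matrix with $m\le d^{1-\alpha}$ rows. Then*
$$pS=\Omega_\alpha\big(n\,\varepsilon^{-2}\ln n\,\ln d\big).$$

With a constant number of passes, this is as much memory as is needed to hold the optimally embedded data set with $\Theta(\ln d)$ bits per entry. Allowing a far larger target dimension does not help. The bound is tight up to a constant factor for $2\le p\le\varepsilon^{-2}\ln n$.

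**Theorem 1.3.** *Let $n\ge d\ge4$, $\varepsilon\in(0,1/4]$, $\varepsilon^{-2}\ln n\le d$ and $p\ge2$. A deterministic polynomial-time algorithm making $p$ passes in coordinate order finds an $\varepsilon$-good matrix with $m=O(\varepsilon^{-2}\ln n)$ rows and $s=O(\varepsilon^{-1}\ln n)$ nonzero entries $\pm1/\sqrt s$ per column, using $O(n(1+m/p)\ln d)$ bits.*

Vector order might seem easier, because a candidate matrix can be checked on each vector separately. For a deterministic algorithm with one pass, it turns out to be much harder.

**Theorem 1.4.** *Let $d$ be sufficiently large, $n\ge d$ and $m\le d/\ln^6d$. A deterministic one-pass algorithm in vector order that finds a $\frac12$-good matrix with $m$ rows uses $\Omega\big(nd/(m^2\ln^9d)\big)$ bits.*

Additional passes reduce the memory quickly.

**Theorem 1.5.** *Let $n\ge d\ge8$, and consider deterministic $p$-pass algorithms in vector order.*

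*(i) Finding a $\frac12$-good matrix with $m<d$ rows requires $\Omega(n^{1/p}/m)$ bits, even if each vector has at most $m+1$ nonzero entries.*

*(ii) Let $\varepsilon\in(0,1/2)$ and let $M\le nd$ be a positive integer. On inputs with $\mathrm{NNZ}(V)\le M$, a non-uniform algorithm with $O(M^{1/p}\ln n)$ bits finds an $\varepsilon$-good matrix with the dimension and sparsity of Theorem 1.3.*

For constant $\varepsilon$ and $m$ polylogarithmic in $n$, the exponent $1/p$ in (ii) is therefore optimal, and polylogarithmic memory corresponds to $\Theta(\ln n/\ln\ln n)$ passes. For dense inputs and $p\ge2$, a factor of about $d^{1/p}$ remains between (i) and (ii).

The two main lower bounds use different geometric facts.

- In coordinate order, the inputs that an algorithm cannot tell apart form a product set over blocks of coordinates, as usual in communication complexity. The image of this set is a Minkowski sum inside a ball, so most summands have tiny diameter. On the other hand, the lower bound of [15] forces every block of $\Pi$ to have $\Omega(\varepsilon^{-2}\ln n)$ robustly independent columns. The corresponding input entries are then determined by the others.

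- In vector order, we use the adversary of [4, 19], which leads the algorithm to a state consistent with many different inputs. The difficulty is that the algorithm may retain almost $d$ bits per vector. Using Pisier's $MM^*$ estimate, we confine the direction of the longest row of $\Pi$ to $\exp(O(m\ln^4d))$ clusters. We then test about $d/m$ clusters with each input vector.

Section 2 contains the model and some tools. Sections 3 and 4 prove Theorems 1.2 and 1.3. Section 5 treats vector order, using a lemma on convex bodies that is proved in Section 6.

## 2 Notation and Preliminaries

We write $\|\cdot\|$ for the Euclidean norm, $[k]=\{1,\dots,k\}$, and $P_E$ for the orthogonal projection onto a subspace $E$. The letters $c,C$ stand for positive absolute constants that may change from line to line. A standard Gaussian vector is denoted by $\boldsymbol g$ and its law by $\gamma$. The Gaussian width of a set $K$ is $w(K)=\mathbb E\sup_{x\in K}\langle x,\boldsymbol g\rangle$. If $K$ is a symmetric convex body, $\|\cdot\|_K$ is the norm with unit ball $K$.

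**The model.** An *item* is one input vector in vector order, and the list of the $j$th coordinates of all vectors in coordinate order. Inputs may contain repeated vectors and zero vectors. An algorithm uses $S$ bits, for an integer $S\ge1$, if it has at most $2^S$ states after each item. The next state is an arbitrary function of the pass, the position, the current state and the current item. Our lower bounds thus allow non-uniformity and unlimited computation.

In coordinate order, a transition may write real entries of $\Pi$ to a write-only output. Each entry is written at most once, and unwritten entries are zero. In vector order, $\Pi$ is an arbitrary function of the final state. A *zero-error* algorithm has free access to random bits. On each input, its final state reports failure with probability at most $1/2$, and otherwise its output is good.

**Rounding.** For $x\ne0$, let $\hat x$ be the integer vector obtained by rounding each entry of $d^2x/\|x\|$, and let $\hat0=0$. Then $\|\hat x/d^2-x/\|x\|\|\le d^{-3/2}/2$. Suppose that $\varepsilon\le1/2$ and that $\Pi$ is $\varepsilon$-good for $\hat x$ and for the basis vectors in the support of $x$. On these coordinates $\Pi$ has operator norm at most $\sqrt{2d}$, so
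$$\big|\|\Pi x\|^2-\|x\|^2\big|\le(\varepsilon+C/d)\|x\|^2.\tag{2.1}$$

Given a finite list of vectors and $\theta>0$, scan the list and keep a vector whenever its distance from the span of those already kept is at least $\theta$. We call the kept vectors the *$\theta$-pivots*.

**Lemma 2.1.** *Let $a_1,\dots,a_r$ be the $\theta$-pivots of a list.*

1. *Every vector of the list is within distance $\theta$ of their span.*
2. *Every nonzero integer combination of the pivots has norm at least $\theta$.*
3. $\mathbb P(|\langle a_i,\boldsymbol g\rangle|\le\theta/2\ \ \forall i\in[r])\le2^{-r}$.

*Proof.* Part 1 follows from the definition. For part 2, take the last pivot with a nonzero coefficient and project orthogonally to the earlier ones. For part 3, condition on the first $i-1$ inner products. The $i$th is then Gaussian with standard deviation at least $\theta$. It lies in a given interval of length $\theta$ with probability at most $1/\sqrt{2\pi}<1/2$. □

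**Lemma 2.2.** *Let $Y_1,\dots,Y_k\subseteq\mathbb R^m$ be finite and nonempty. If $Y_1+\dots+Y_k$ lies in a ball of radius $R$, then $\sum_j\operatorname{diam}Y_j\le3\sqrt m\,R$.*

*Proof.* Let $a_j$ be a difference of two points of $Y_j$ that attains the diameter. Every signed sum $\sum_j\pm a_j$ is a difference of two points of the ball. Hence $\sum_j|\langle a_j,\boldsymbol g\rangle|\le2R\|\boldsymbol g\|$. Taking expectations gives $\sqrt{2/\pi}\sum_j\|a_j\|\le2R\sqrt m$. □

We use the following special case of the theorem of Larsen and Nelson.

**Theorem 2.3** ([15]). *Let $b$ be sufficiently large, $N\ge b$, $\varepsilon\le1/2$ and $\varepsilon^{-2}\ln N\le\sqrt b$. There is a set of $N$ points in $\mathbb R^b$ such that any map into $\mathbb R^r$ preserving their squared distances within $1\pm\varepsilon$ has $r\ge c\,\varepsilon^{-2}\ln N$.*

The proof of Theorem 1.4 uses four more standard results. See [3, 18] for the first three and [21, Theorem 5.1.1] for the last.

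- *Sudakov's inequality.* A bounded set $K$ can be covered by $\exp(Cw(K)^2/\rho^2)$ balls of radius $\rho$.
- *Urysohn's inequality.* A convex body $K\subseteq\mathbb R^h$ satisfies $w(K)\ge ch\operatorname{vol}(K)^{1/h}$.
- *The $MM^*$ estimate.* For a symmetric convex body $K\subseteq\mathbb R^h$ there is a positive definite $A$ with $\mathbb E\|A\boldsymbol g\|_K=1$ and $w(A^{-1}K)\le Ch\ln(2h)$.
- *The matrix Chernoff bound.* For independent random vectors $\boldsymbol z_j$ in the unit ball of $\mathbb R^d$, we have $\mathbb E\|\sum_j\boldsymbol z_j\boldsymbol z_j^{\mathsf T}\|_{\rm op}\le2\|\sum_j\mathbb E\,\boldsymbol z_j\boldsymbol z_j^{\mathsf T}\|_{\rm op}+\ln d$.

## 3 The Lower Bound in Coordinate Order

In this section we prove Theorem 1.2. Throughout, $d$ is large in terms of $\alpha$.

### 3.1 The inputs

Set
$$b=\lceil d^{\alpha/20}\rceil,\qquad k=mb^5,\qquad N=\lfloor n^{\alpha/5}\rfloor.$$
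The assumptions give
$$kb\le d^{1-\alpha/2},\qquad N\ge b,\qquad\varepsilon^{-2}\ln n\le b^{2/5}.\tag{3.1}$$
All our vectors are supported on the first $kb$ coordinates, which we divide into $k$ consecutive blocks of size $b$. We ignore the other columns of $\Pi$.

Apply Theorem 2.3 with error $2\varepsilon$, and let $H\subseteq\mathbb R^b$ consist of the normalized differences of the resulting points. Then $|H|\le N^2$, and every matrix that is $2\varepsilon$-good for $H$ has rank at least some
$$r_0=\Omega_\alpha(\varepsilon^{-2}\ln n).$$

Every input contains the same *fixed* vectors: $e_1,\dots,e_{kb}$, and a copy of $\{\hat x:x\in H\}$ in each block. There are at most $kb+kN^2\le2n^{1-\alpha/10}\le n/2$ of them. The other $n'\ge n/2$ vectors are *free*, and range over $[b]^{kb}$. An input is therefore a tuple $(X_1,\dots,X_k)$, where $X_j\in([b]^b)^{n'}$ lists the $j$th blocks of the free vectors.

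If the algorithm is randomized, fix its random bits so that it makes no error on these inputs and succeeds on at least half of them.

### 3.2 Records

Divide each pass into $k$ segments according to the blocks, attaching the trailing zero coordinates to the last segment. On a successful run, all entries of $\Pi$ have absolute value less than $2$, because the basis vectors belong to the input. The *record* of the run consists of

- the state at the end of each segment in each pass, and
- for each of the $mkb$ entries of $\Pi$, the index $j\in[k]$ of the segment that wrote it, if any, and its value rounded to a multiple of $d^{-3}$.

The number of records is at most
$$2^{pkS}d^{5mkb}.\tag{3.2}$$

The inputs with a given record form a product set $A_1\times\dots\times A_k$. To see this, assemble an input by taking each block from some input with that record. By induction over the segments, the algorithm passes through the recorded states. In segment $j$ it therefore writes exactly what it wrote on the input that supplied $X_j$. So the assembled input has the same record, and its run is also successful.

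**Lemma 3.1.** *Each record belongs to at most a $b^{-r_0n'k/2}$ fraction of the inputs.*

*Proof.* Let $\tilde\Pi=(\tilde\Pi_1,\dots,\tilde\Pi_k)$ be the rounded matrix, divided into blocks of columns. On every input with this record, the output satisfies $\|\Pi-\tilde\Pi\|_{\rm op}\le d^{-2}$.

Put $\theta=\varepsilon/\sqrt b$. We first show that the columns of each $\tilde\Pi_j$ have at least $r_0$ $\theta$-pivots. Let $F$ be the span of the pivots. By Lemma 2.1(1), $\|(I-P_F)\tilde\Pi_j\|_{\rm op}\le\theta\sqrt b=\varepsilon$. For $x\in H$, Pythagoras' theorem and (2.1) give
$$\big|\|P_F\tilde\Pi_jx\|^2-1\big|\le\varepsilon+C/d+\varepsilon^2\le2\varepsilon.$$
Hence $\dim F\ge r_0$.

Next, let $A_{ij}\subseteq[b]^b$ be the set of values that the $j$th block of the $i$th free vector takes in $A_j$. Fix $i$. By the product structure, every $x\in A_{i1}\times\dots\times A_{ik}$ occurs in an input with this record. Thus
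$$\|\tilde\Pi x\|\le2\|x\|\le2b\sqrt{kb}.$$
Lemma 2.2 now yields
$$\sum_{j=1}^k\operatorname{diam}(\tilde\Pi_jA_{ij})\le6b^{3/2}\sqrt{mk}=\frac{6k}b.$$
For at least half of the indices $j$, the diameter is at most $12/b$. This is less than $\theta$, since $\theta\ge b^{-7/10}$ by (3.1).

Consider such a $j$. If two distinct points of $A_{ij}$ agreed outside the pivot coordinates, Lemma 2.1(2) would put their images at distance at least $\theta$. So a point of $A_{ij}$ is determined by its non-pivot coordinates, and $|A_{ij}|\le b^{b-r_0}$.

This holds for at least $n'k/2$ pairs $(i,j)$. The number of inputs with the record is at most $\prod_{i,j}|A_{ij}|$, and the lemma follows. □

*Proof of Theorem 1.2.* The records cover at least half of the inputs. By (3.2) and Lemma 3.1,
$$2^{pkS}\,d^{5mkb}\,b^{-r_0n'k/2}\ge\tfrac12.$$
Taking logarithms and dividing by $k$,
$$pS\ge\tfrac14nr_0\log_2b-5mb\log_2d-1.$$
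Here $\log_2b\ge\frac\alpha{20}\log_2d$ and $mb\le n^{1-\alpha/2}$, so the first term dominates. □

## 4 A Matching Algorithm

We prove Theorem 1.3 by following the plan of [8]: choose a mask independently of the input, and then fix the signs with a pessimistic estimator. We make two changes to save memory. The mask has a short description, and the estimator is a function of exact integer counters.

Let $q$ be the power of two in $[1/\varepsilon,2/\varepsilon)$, and put
$$L=\lceil32\ln(4n)\rceil,\qquad s=qL,\qquad m=qs.$$
Note that $q\le d$ and $m=O(d)$.

### 4.1 The mask

We use a linear version of the code construction of [14]. Identify $[d]$ with a subset of a field $\mathbb F$ of characteristic two with $d\le|\mathbb F|<2d$. Let $\pi$ be an $\mathbb F_2$-linear map from $\mathbb F$ onto a space with $q$ elements. Given $a_1,\dots,a_s\in\mathbb F$, column $j$ is supported on the rows $(t,\pi(a_tj))$, $t\in[s]$. Distinct columns $j,j'$ then share $\kappa(j-j')$ rows, where $\kappa(z)=|\{t:\pi(a_tz)=0\}|$.

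Choose the multipliers one at a time so as to minimize $\sum_{z\ne0}2^{\kappa(z)}$. A uniformly random multiplier increases this sum by a factor $1+1/q$ in expectation. Its final value is therefore at most $2d\,e^L\le4^L$, so any two columns share at most $2L$ rows. This step uses $O(d\ln d)$ bits and does not read the input.

### 4.2 The signs

Discard zero vectors and, for the analysis, normalize the others. Suppose that some entries of the mask have received signs $\sigma_{rj}$. For a vector $v$ and a row $r$, let $J$ and $J'$ be the sets of signed and unsigned positions of the mask in that row. Define
$$\eta=\sum_{j\in J}\sigma_{rj}v_j,\qquad\mu=\sum_{j\in J}v_j^2,\qquad\rho=\sum_{j\in J'}v_j^2,\qquad\beta=\sum_{\substack{j,j'\in J\\ j<j'}}v_j^2v_{j'}^2.$$
With $\lambda=1/16$, our estimator is
$$\Phi=\sum_v\sum_\pm\exp\Big(\sum_r\psi^\pm_{v,r}\Big),\qquad\psi_{v,r}^\pm=(\pm\lambda+8\lambda^2\rho)(\eta^2-\mu)-8\lambda^2\beta.$$
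Initially $\Phi\le2n$.

**Lemma 4.1.** *Giving a uniformly random sign to an unsigned entry does not increase $\Phi$ in expectation.*

*Proof.* Let the entry be $(r,j)$, let its sign be $\boldsymbol\sigma$, and put $x=v_j$. Then $\eta^2-\mu$ increases by $2\boldsymbol\sigma x\eta$, $\rho$ decreases by $x^2$, and $\beta$ increases by $x^2\mu$. The new coefficient $a=\pm\lambda+8\lambda^2(\rho-x^2)$ satisfies $|a|\le2\lambda$, so
$$\mathbb E\,e^{2a\boldsymbol\sigma x\eta}\le e^{8\lambda^2x^2\eta^2}.$$
The new exponent $\boldsymbol\psi$ for this row therefore satisfies
$$\ln\mathbb E\,e^{\boldsymbol\psi}\le a(\eta^2-\mu)+8\lambda^2x^2\eta^2-8\lambda^2(\beta+x^2\mu)=\psi^\pm_{v,r}.$$
The other rows are unchanged. □

For each entry, evaluate the two possible values of $\Phi$ to relative error $1/(10sd)$ and choose the smaller. After all $sd$ choices, $\Phi\le4n$. Let $\Pi$ be the signed mask divided by $\sqrt s$.

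At the end, for every $v$, we have $\rho=0$ in all rows and $\sum_r(\eta^2-\mu)=s(\|\Pi v\|^2-1)$. The property of the mask gives $\sum_r\beta\le2L\sum_{j<j'}v_j^2v_{j'}^2\le L$. Hence
$$s\,\big|\|\Pi v\|^2-1\big|\le\frac{\ln(4n)}\lambda+8\lambda L\le L.$$
Since $L/s=1/q\le\varepsilon$, the matrix is $\varepsilon$-good.

### 4.3 Passes and memory

Divide the rows into $p-1$ groups of size at most $\lceil m/(p-1)\rceil$. Pass $t$ computes the initial values of $\rho$ for group $t$, and the first pass also computes the norms. Pass $t+1$ chooses and writes the signs of group $t$, column by column.

Rows that have not been started contribute zero to the exponents. For finished rows, only the totals of $\eta^2-\mu$ and of $\beta$ are needed for each vector. We thus keep $O(n(1+m/p))$ counters, including the current item. Before normalization, each is an integer of magnitude $d^{O(1)}$. To evaluate $\Phi$ to the required relative error, factor out its largest term and add the terms one at a time. This takes polynomial time and workspace polylogarithmic in $n$. Theorem 1.3 follows. □

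## 5 Bounds in Vector Order

### 5.1 Exposing vectors

We construct the stream in segments, fixing the state of a one-pass algorithm at the end of each segment. A vector is *exposed* by a segment if it occurs in some sequence that leads from the segment's initial state to its final state. Segments can be replaced independently, so every exposed vector occurs in an input that leads to the same final state. The output must therefore be good for all exposed vectors at once.

To *insert* a vector means to append it as a segment of length one. This exposes it. The following counting step, of the kind used in [4, 19], exposes many vectors together.

**Lemma 5.1.** *For any current state, any distribution $\nu$ on vectors and any $t\ge1$, there is a segment of length $t$ that exposes a set $X$ with $\nu(X)\ge2^{-S/t}$.*

*Proof.* After $t$ independent samples from $\nu$, some state is reached with probability at least $2^{-S}$. Choose it as the final state. All sequences leading to it belong to $X^t$, so $\nu(X)^t\ge2^{-S}$. □

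### 5.2 One pass

We need the following structural fact, whose proof is deferred to Section 6.

**Lemma 5.2.** *Let $k\ge1$ be an integer and let $K\subseteq\mathbb R^d$ be a symmetric convex body with $\gamma(K)\ge e^{-k}$. There is a subspace $E$ with $\dim E\le k$ and $\mathbb E\|P_{E^\perp}\boldsymbol g\|_K\le C\ln^2(2d)$.*

**Proposition 5.3.** *There is a constant $C_1\ge1$ with the following property. If $d\ge C_1$ and $d\ge C_1m\ln d$, then every deterministic one-pass algorithm in vector order that uses $S$ bits and finds a $\frac12$-good matrix with $m$ rows for $n$ vectors satisfies*
$$n\le C_1\Big(d\ln^4d+\frac{Sm^2\ln^5d}d\Big).$$

*Proof.* We allow real vectors $x$ in the stream by giving $\hat x$ to the algorithm. First insert $e_1,\dots,e_d$. The eventual output then has squared Frobenius norm at least $d/2$, so some row has squared norm at least $d/(2m)$. By (2.1), $\|\Pi x\|\le2\|x\|$ for every exposed $x$.

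Put $\tau=\sqrt{8m/d}$. Call a unit vector $u$ *alive* if
$$|\langle u,x\rangle|\le\tau\|x\|\qquad\text{for every $x$ exposed so far}.$$
The direction of the longest row of $\Pi$ is alive at the end. We will construct a stream, of length at most the stated bound, after which nothing is alive. If $n$ exceeded that bound, padding with zero vectors would give a contradiction.

Set
$$k=\lfloor10^{-4}\tau^{-2}\rfloor,\qquad\sigma=\frac k{256\ln d},\qquad t=\lceil S/\sigma\rceil.$$
For large $C_1$ we have $\sigma\ge3$ and $k=\Theta(d/m)$. We use two operations.

- A *round* with distribution $\nu$ applies Lemma 5.1 with length $t$. It exposes a set of $\nu$-measure at least $2^{-\sigma}$.
- To *remove* a subspace $E$ of dimension at most $k$, insert an orthonormal basis of $E$. Afterwards every alive $u$ satisfies $\|P_Eu\|\le\tau\sqrt k\le1/100$.

**Reducing to few clusters.** Play a round with the law of $\boldsymbol g$ conditioned on $\|\boldsymbol g\|\le2\sqrt d$. It exposes a subset $X$ of this ball with $\gamma(X)\ge2^{-\sigma-1}\ge e^{-k}$. Let $K$ be the closed convex hull of $X\cup-X$. Every alive $u$ has $|\langle u,x\rangle|\le2\tau\sqrt d\le6\sqrt m$ on $K$, and so
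$$|\langle u,x\rangle|\le6\sqrt m\,\|x\|_K\qquad\forall x\in\mathbb R^d.$$
Remove the subspace $E$ given by Lemma 5.2, and let $W$ be the set of vectors still alive. If $W$ is empty we are done. Otherwise,
$$w(P_{E^\perp}W)\le6\sqrt m\;\mathbb E\|P_{E^\perp}\boldsymbol g\|_K\le C\sqrt m\ln^2d.$$
By Sudakov's inequality, $P_{E^\perp}W$ is covered by $\exp(Cm\ln^4d)$ balls of radius $1/100$. Hence $W$ can be partitioned into at most that many *clusters* of diameter at most $4/100$.

**Halving the number of clusters.** Let $I$ index the clusters that still contain an alive vector, and choose a point $y_i$ in each. The average of $y_iy_i^{\mathsf T}$ over $I$ has trace one. Remove the span $E'$ of its top $k$ eigenvectors, and put $z_i=P_{E'^\perp}y_i$. The average of $z_iz_i^{\mathsf T}$ has operator norm at most $1/k$. From now on, every alive $u$ in cluster $i$ satisfies
$$\langle u,z_i\rangle\ge\langle u,y_i\rangle-\|P_{E'}u\|\ge0.9.\tag{5.1}$$

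Draw $\boldsymbol i_1,\dots,\boldsymbol i_k$ independently and uniformly from $I$. Let $\boldsymbol Z$ be the matrix with columns $z_{\boldsymbol i_1},\dots,z_{\boldsymbol i_k}$, and let $\boldsymbol g$ be an independent Gaussian vector in $\mathbb R^k$. Consider the event
$$\mathcal G=\big\{\|\boldsymbol Z\|_{\rm op}^2\le8\ln d,\ \ \|\boldsymbol Z\boldsymbol g\|\le2\sqrt k\big\}.$$
The matrix Chernoff bound gives $\mathbb E\|\boldsymbol Z\|_{\rm op}^2\le2+\ln d$, and $\mathbb E\|\boldsymbol Z\boldsymbol g\|^2\le k$. So $\mathbb P(\mathcal G)\ge1/2$ by Markov's inequality. Play a round with the law of $\boldsymbol Z\boldsymbol g$ conditioned on $\mathcal G$. Then
$$\mathbb P(\mathcal G\text{ holds and }\boldsymbol Z\boldsymbol g\text{ is exposed})\ge2^{-\sigma-1}.\tag{5.2}$$

We claim that fewer than half of the clusters in $I$ now contain an alive vector. Suppose otherwise, and fix an alive $u_i$ in each surviving cluster. On the event in (5.2), all of these satisfy
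$$|\langle\boldsymbol Z^{\mathsf T}u_i,\boldsymbol g\rangle|\le2\tau\sqrt k\le1/50.\tag{5.3}$$

Let $J$ be the set of positions $j\in[k]$ for which cluster $\boldsymbol i_j$ survives. By Hoeffding's inequality, $|J|\ge k/4$ except with probability $e^{-k/8}$. Condition on indices for which $|J|\ge k/4$ and $\|Z\|_{\rm op}^2\le8\ln d$. For $j\in J$, put $a_j=Z^{\mathsf T}u_{i_j}$. Then $\|a_j\|^2\le8\ln d$, and the $j$th coordinate of $a_j$ is at least $0.9$ by (5.1).

Let $F\subseteq\mathbb R^k$ be the span of the $0.4$-pivots of $(a_j)_{j\in J}$. By Lemma 2.1(1),
$$0.5\le\langle e_j,P_Fa_j\rangle\le\|P_Fe_j\|\sqrt{8\ln d}\qquad\forall j\in J.$$
The number of pivots is therefore
$$\dim F=\sum_{j=1}^k\|P_Fe_j\|^2\ge\frac{|J|}{32\ln d}\ge2\sigma.$$
By Lemma 2.1(3), the conditional probability of (5.3) is at most $2^{-2\sigma}$. So the probability in (5.2) is at most
$$e^{-k/8}+2^{-2\sigma}\le2^{1-2\sigma}<2^{-\sigma-1}.$$
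This contradiction proves the claim.

**The length of the stream.** After $O(m\ln^4d)$ repetitions of the halving step, nothing is alive. The total number of vectors is
$$d+O(m\ln^4d)\,(k+t)=O\Big(d\ln^4d+\frac{Sm^2\ln^5d}d\Big).\qquad\square$$

*Proof of Theorem 1.4.* Restrict the inputs to the first $D=\lfloor d/(2C_1\ln^4d)\rfloor$ coordinates. Since $m\le d/\ln^6d$, Proposition 5.3 applies in dimension $D$ when $d$ is large. Its first term is at most $d/2\le n/2$. Therefore
$$S\ge\frac{nD}{2C_1m^2\ln^5d}=\Omega\Big(\frac{nd}{m^2\ln^9d}\Big).\qquad\square$$

### 5.3 Several passes

**Lemma 5.4.** *Let $U$ be a finite nonempty set and $\ell=S(\lfloor\log_2|U|\rfloor+1)$. Every deterministic $p$-pass algorithm with $S$ bits, run on streams of $\ell^p$ elements of $U$, has a final state such that each $u\in U$ occurs in some stream leading to that state.*

*Proof.* For $p=1$, repeatedly apply Lemma 5.1 with $t=S$ and with $\nu$ uniform on the elements not yet exposed. Each application exposes at least half of them, so $\ell$ items suffice to expose all of $U$. Unused positions are filled arbitrarily. This works from any initial state and position.

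For $p>1$, divide the stream into $\ell^{p-1}$ pieces of length $\ell$. Apply the one-pass statement to the pieces in order, during the first pass. We obtain a fixed state at every boundary. For each piece $i$ and each $u\in U$, we also obtain a sequence $w_i(u)$ that contains $u$ and connects the two boundary states of that piece.

On all streams of the form $w_1(u_1)w_2(u_2)\cdots$, the first pass ends in the same state. The remaining passes define a $(p-1)$-pass algorithm with $S$ bits on the stream $u_1,u_2,\dots$ of length $\ell^{p-1}$. Apply the induction hypothesis to it. Since $w_i(u)$ contains $u$, the resulting final state has the required property. □

*Proof of Theorem 1.5(i).* Take a $1/20$-net of the unit sphere in the first $m+1$ coordinates, with at most $41^{m+1}$ points. Let $U$ consist of their roundings $\hat x$. The directions of these vectors form a $1/10$-net.

Suppose that a matrix with $m$ rows were $\frac12$-good for $U$. On these coordinates its operator norm would be at most $\sqrt{3/2}/0.9<2$, and it would have a unit vector in its kernel. A nearby direction from $U$ would then have an image of norm less than $1/5$, which is impossible.

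Lemma 5.4 thus forces $n<\ell^p$, since otherwise we could pad its streams with zero vectors. As $\ell=O(Sm)$, the bound follows. □

*Proof of Theorem 1.5(ii).* Draw $M$ independent matrices from Lemma 1.1 with $\delta=1/(8d^3M)$. Then $\ln(1/\delta)=O(\ln n)$. There are at most $(2d^3)^t$ admissible vectors with exactly $t$ nonzero entries. The probability that some nonzero admissible $v$ is distorted by at least $\mathrm{NNZ}(v)$ of the matrices is at most
$$\sum_{t\ge1}(2d^3M\delta)^t<1.$$
Fix a list of matrices for which this does not happen, and build it into the algorithm. On any input there are then fewer than $M$ *failures*, meaning pairs of an input vector and a listed matrix that is not $\varepsilon$-good for it.

Maintain an interval of the list with fewer failures than members. In each pass, split it into $\lceil M^{1/p}\rceil$ nearly equal parts and count the failures in each. Some part again has fewer failures than members. After $p$ passes a single matrix remains, and it has no failures. Each counter takes $O(\ln n)$ bits. □

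## 6 Convex Bodies of Small Gaussian Measure

It remains to prove Lemma 5.2. The use of the $MM^*$ estimate to pass from volume bounds to Gaussian averages, at a logarithmic loss, is known from Milman and Pisier [16] and from Dadush, Nikolov, Talwar and Tomczak-Jaegermann [9]. We include a proof of the form we need.

*Proof of Lemma 5.2.* Let $F$ be a subspace, with standard Gaussian measure $\gamma_F$. The function $y\mapsto\gamma_F((K-y)\cap F)$ on $F^\perp$ is even and log-concave, so it is largest at zero. Its Gaussian average is $\gamma(K)$. Therefore
$$\operatorname{vol}_F(K\cap F)\ge\gamma_F(K\cap F)\ge e^{-k}.$$
By Urysohn's inequality,
$$w(K\cap F)\ge c\dim F\qquad\text{whenever }\dim F\ge k/2.\tag{6.1}$$

Now let $H$ be a subspace of dimension $h>k$. Apply the $MM^*$ estimate to $K\cap H$ to obtain a positive definite map $A$ on $H$. Let $F$ be spanned by eigenvectors for the $\lceil h/2\rceil$ smallest eigenvalues of $A$, and let $a$ be the largest of these eigenvalues. Let $F'$ be the orthogonal complement of $F$ in $H$.

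The expectation of a convex function of a centered Gaussian vector is monotone in its covariance. On $F$, all eigenvalues of $A^{-1}$ are at least $1/a$. Together with (6.1), this gives
$$Ch\ln(2h)\ge w\big(A^{-1}(K\cap F)\big)\ge\frac{w(K\cap F)}a\ge\frac{ch}a.$$
Thus $1/a\le C\ln(2d)$. Since $a^2P_{F'}\preceq A^2$ on $H$, the same monotonicity gives
$$\mathbb E\|P_{F'}\boldsymbol g\|_K\le\frac1a\,\mathbb E\|AP_H\boldsymbol g\|_K\le C\ln(2d).$$

Start with $H=\mathbb R^d$ and repeatedly replace $H$ by $F$ until the dimension is at most $k$. Let $E$ be the final subspace. There are at most $\lceil\log_2d\rceil$ steps, and $E^\perp$ is the orthogonal sum of the subspaces $F'$ that were split off. The triangle inequality completes the proof. □
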